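# POINTWISE OPTIMALITY OF THE FOURIER INTEGRAL ESTIMATE OVER CLASSES OF SMOOTH DENSITIES

Claude

*Autonomous unpublished manuscript*

The mean square error of the Fourier integral estimate is compared, point by point, with that of arbitrary density estimates. Consider the class of densities whose characteristic functions decrease algebraically of degree $p>1$, and a rate $r_n(x)$ with $nr_n(x)\to\infty$. If any estimate attains this rate throughout the class, almost everywhere for a given $\sigma$-finite measure, then so does the Fourier integral estimate with scaling parameter $nr_n(x)$. The attainable rates are characterized. For exponential decrease, an analogous optimality holds with the exact asymptotic constant.

*AMS 2020 subject classification.* Primary 62G07; secondary 62C20.

*Key words and phrases.* Density estimation, Fourier integral estimate, pointwise risk, lower bounds for a fixed density.

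**1. Introduction.** Davis (1975) bounded the bias of the Fourier integral estimate (F.I.E.). She deduced that its mean square error is of smaller order than that of second order kernel estimates if the characteristic function decreases exponentially, or algebraically of degree $p>5$. For algebraic decrease the sharpest later results are of two kinds. Uniformly in $x$, the error is $O(n^{-(2p-2)/(2p-1)})$ for $p>1$ (see Hjort and Ushakov (1999), and Politis and Romano (1999) for flat-top kernels). The integrated error has the smaller order $n^{-(2p-1)/2p}$ (Davis (1977)), and improves on nonnegative kernels once $p>\frac52$ (Glad, Hjort and Ushakov (2007)). These results do not say which rates can be guaranteed at almost all points of a given set, or whether another estimate can guarantee more there.

This paper answers both questions for $p>1$. Fix a $\sigma$-finite measure and a rate of larger order than $1/n$, which may vary with $x$. If some estimate attains the rate almost everywhere for every density of degree $p$, then the F.I.E. does too, and a necessary and sufficient condition for this is given (Theorem 5.1). For Lebesgue measure and the rate $\lambda_n/n$, with $\lambda_n$ nondecreasing, the condition is $\sum\lambda_n^{-2p}<\infty$ (Theorem 5.2). In particular, at almost every point Davis's requirement $p>5$ becomes $p>\frac52$. For exponential decrease even the asymptotic constant of the F.I.E. cannot be improved throughout the class (Theorem 4.2).

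These results concern guarantees over a class, and another estimate may be better at a particular density. The scaling parameter is nonrandom and may depend on the class. Nothing is claimed for $p\le1$.

**2. Estimates and rates.** Let $X_1,\dots,X_n$ be independent with continuous density $f$ and characteristic function $\Phi_f$. An *estimate* is a sequence of Borel functions $T_n(x;X_1,\dots,X_n)$. Its mean square error is $R_n(x;f)=E(T_n(x)-f(x))^2$. The F.I.E. with scaling parameter $\lambda$ is
$$f^\lambda(x)=\frac1n\sum_{i=1}^n\frac{\sin\lambda(x-X_i)}{\pi(x-X_i)} .$$
If $\Phi_f$ is integrable, its bias is
$$b_\lambda(x)=f(x)-Ef^\lambda(x)=\frac1{2\pi}\int_{|t|>\lambda}\Phi_f(t)e^{-itx}\,dt .\tag{2.1}$$
Since $\sin^2(\lambda y)/(\pi\lambda y^2)$ is a density which concentrates at the origin,
$$\operatorname{Var}f^\lambda(x)\le\frac{\lambda\sup f}{\pi n},\qquad \lim_{\lambda\to\infty}\frac n\lambda\operatorname{Var}f^\lambda(x)=\frac{f(x)}\pi .\tag{2.2}$$

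The first two classes below are those of Watson and Leadbetter (1963) and Davis (1975). For $0<q\le2$ and $\rho>0$, the class $\mathcal E_{q,\rho}$ of exponential decrease is defined by
$$\Phi_f(t)=O(e^{-\rho|t|^q}),\qquad \lim_{t\to\infty}\int_0^1\big(1+e^{2\rho t^q}|\Phi_f(ty)|^2\big)^{-1}dy=0 .$$
The class $\mathcal A_p$ of algebraic decrease is defined by the existence of a finite positive limit of $|t|^p|\Phi_f(t)|$. For $p>1$ it is contained in the class $\mathcal N_p$ defined by
$$\int_\lambda^\infty|\Phi_f(t)|^2dt=O(\lambda^{1-2p}).$$

A *rate* is a sequence of positive Borel functions $r_n$ with $nr_n(x)\to\infty$ for every $x$. Throughout, $\mu$ is a $\sigma$-finite Borel measure on the line. An estimate *attains* the rate on a class, $\mu$-a.e., if for each $f$ in the class
$$R_n(x;f)=O(r_n(x))\qquad\text{for }\mu\text{-almost every }x .$$
The null set may depend on $f$, and the constant on $f$ and $x$.

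The intervals of *level* $k\ge2$ are $J_{k,j}=[j2^{-k},(j+1)2^{-k})$, $j\in\mathbb Z$. An *array* $a$ is a family of numbers $a_{k,j}\ge0$. Write
$$a_k(x)=a_{k,j}\quad\text{for }x\in J_{k,j},\qquad A_k=\Big(\sum_ja_{k,j}^2\Big)^{1/2}.$$
The letter $C$ denotes constants which may change from line to line.

**3. Rate of convergence of the bias.** Davis estimated (2.1) by the integral of $|\Phi_f|$, which gives the order $\lambda^{1-p}$ on $\mathcal A_p$. The bias can be this large on only a few intervals of length $1/\lambda$. The argument is of a kind familiar in the study of divergent Fourier series (Aubry (2006), Bayart and Heurteaux (2012)). It uses the theorem of Carleson (1966) and Hunt (1968), in its form for the line (Kenig and Tomas (1980)): for $h\in L^2$ with compact support,
$$\int\sup_{\lambda>0}\Big|\int_{|t|>\lambda}h(t)e^{-itx}dt\Big|^2dx\le C\int|h|^2 .\tag{3.1}$$

Put
$$u_l^2=2^l\int_{2^l}^{2^{l+1}}|\Phi_f|^2,\qquad \beta_{k,j}=\sup\{|b_\lambda(x)|:\lambda\ge2^k,\ x\in J_{k,j}\},$$
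and suppose $\sum u_l<\infty$, so that $\Phi_f$ is integrable. For $L=2^l$ and $L\le\lambda\le2L$ let $H_\lambda=b_\lambda-b_{2L}$, and let $M_l=\sup_\lambda|H_\lambda|$ and $M_l^*=\sup_\lambda|H_\lambda'|$. Applying (3.1) to $\Phi_f(t)$ and to $t\Phi_f(t)$, restricted to $L<|t|\le2L$, gives
$$\int M_l^2\le Cu_l^2/L,\qquad\int (M_l^*)^2\le CLu_l^2 .$$
On an interval $J$ of length $1/L$,
$$\sup_J|H_\lambda|^2\le2L\int_J|H_\lambda|^2+\frac2L\int_J|H_\lambda'|^2 .$$
Hence $\sum_j\sup_{J_{l,j}}M_l^2\le Cu_l^2$. The same bound holds for the intervals of any level $k\le l$, since these are unions of intervals of level $l$. Finally $|b_\lambda|\le\sum_{l\ge k}M_l$ for $\lambda\ge2^k$. Minkowski's inequality now gives the following.

THEOREM 3.1. *If $\sum u_l<\infty$, then $(\sum_j\beta_{k,j}^2)^{1/2}\le C\sum_{l\ge k}u_l$, with $C$ absolute. In particular, if $p>1$ and $f\in\mathcal N_p$, then*
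$$\sum_j\beta_{k,j}^2=O(2^{k(2-2p)}).\tag{3.2}$$

Theorem 4.2 of Davis gives this order for the largest term of the sum. It follows from (3.2) that
$$\operatorname{Leb}\{x:\beta_k(x)>y\}\le C2^{k(1-2p)}y^{-2}.\tag{3.3}$$
By the Borel–Cantelli lemma, $b_\lambda(x)=o(\lambda^{1/2-p}(\log\lambda)^{1/2+\epsilon})$ almost everywhere, for each $\epsilon>0$.

**4. Arbitrary estimates.** At a single point, linear estimates are nearly minimax over convex classes (Donoho and Liu (1991)). The least favorable densities in that theory change with $n$ and $x$, and a minimax bound need not hold at any fixed density (Brown, Low and Zhao (1997)). Here one density must serve for infinitely many $n$ and almost all $x$. It will be chosen at random, as in lower bounds for integrated losses (Devroye (1983), Birgé (1986)).

Let $w$ be the density proportional to
$$x^{-2}\sin^2(x/4)+(x-1)^{-2}\sin^2((x-1)/4).$$
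It is continuous and positive, and $\Phi_w(t)=0$ for $|t|\ge\frac12$. Thus $\int|\Phi_w|\le1$ and $w\le1/2\pi$. Let $\Pi$ be the law of a countable family $\xi$ of independent variables, uniform on $[0,1]$. Given a continuous density $f_0$ and functions $P_\xi$ with $|P_\xi|\le\frac12$ and $\int wP_\xi=0$, define the densities
$$g_\xi=w(1+P_\xi),\qquad f_\xi=\tfrac12(f_0+g_\xi)\ge w/4 .\tag{4.1}$$
In both constructions below $f_\xi(x)$ is continuous in $(\xi,x)$, so all the events considered are measurable.

The first construction shows that any array satisfying (3.2) limits the accuracy of every estimate. One would like to put an independent bump of height $a_{k,j}$ on each $J_{k,j}$. The Fourier transform of their sum has the right mean square, but its maximum may be far too large. The transform will therefore be clipped. With the roles of the two variables exchanged, this device goes back to de Leeuw, Kahane and Katznelson (1977); see also Nazarov (1998).

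Let $a$ be an array with $S=\sum A_k<\infty$, and put $\epsilon=1/(1+10S)$. Let $\psi$ be the nearest point projection of the complex plane onto the disc $|z|\le20$. It does not increase distances. For each $k$ with $A_k>0$ write $L=2^k$ and set
$$G_k(t)=\frac1{A_k}\sum_ja_{k,j}\xi_{k,j}e^{itj/L},\qquad P_k(x)=\frac{\epsilon A_k}L\operatorname{Re}\int_{L/4}^{L/2}\psi(G_k(t))e^{-itx}dt .$$
The first series converges in $L^2$ over a period, and Parseval's identity gives
$$\int_{L/4}^{L/2}|G_k|^2\le2\pi L\qquad\text{for every }\xi .\tag{4.2}$$
Since $|P_k|\le5\epsilon A_k$, the sum $P_\xi=\sum P_k$ satisfies $|P_\xi|\le\frac12$. The Fourier transform of $wP_k$ is bounded by $20A_k/L$ and vanishes unless $L/8\le|t|\le L$. Hence $\int wP_\xi=0$, and
$$|\Phi_{g_\xi}(t)|\le20\sum_{|t|\le2^k\le8|t|}2^{-k}A_k,\qquad|t|\ge\tfrac12 .\tag{4.3}$$

Now fix $x\in J_{k,j}$ with $\alpha=a_{k,j}>0$. Let $\xi'$ be obtained from $\xi$ by increasing $\xi_{k,j}$ by $s\le1$, and put $c=s\alpha/A_k\le1$. Then $\psi(G_k(t))$ changes by a function $d(t)$ with $|d|\le c$, and $d(t)=ce^{itj/L}$ wherever $|G_k(t)|\le19$. By (4.2), the rest of $[L/4,L/2]$ has measure less than $L/50$. Also $\cos(t(x-j/L))\ge\frac34$ on this interval. Therefore
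$$\operatorname{Re}\int_{L/4}^{L/2}d(t)e^{-itx}dt\ge c\Big(\frac{3L}{16}-\frac{2L}{50}\Big)\ge\frac{cL}8,$$
and so
$$f_{\xi'}(x)-f_\xi(x)\ge\epsilon w(x)s\alpha/16 .\tag{4.4}$$
On the other hand, Plancherel's theorem gives $\int(P_{\xi'}-P_\xi)^2\le\pi s^2\alpha^2/2L$. By (4.1),
$$\chi^2=\int\frac{(f_{\xi'}-f_\xi)^2}{f_\xi}\le\int w\,(P_{\xi'}-P_\xi)^2\le\frac{s^2\alpha^2}{4L}.\tag{4.5}$$

Put $h^2=\min(\alpha^2,L/n)$, and call $\xi$ *good* if $R_n(x;f_\xi)<\delta h^2$. Suppose that $\xi$ and $\xi'$ are both good and that $s\le h/\alpha$. By (4.5), the likelihood ratio of the sample has second moment $(1+\chi^2)^n\le4$. As in Brown and Low (1996), the Cauchy–Schwarz inequality yields
$$|f_{\xi'}(x)-f_\xi(x)|\le E_{\xi'}|T_n(x)-f_{\xi'}(x)|+E_{\xi'}|T_n(x)-f_\xi(x)|\le3\delta^{1/2}h .$$
With (4.4) this forces
$$s\le\frac{48\,\delta^{1/2}}{\epsilon w(x)}\cdot\frac h\alpha .$$
Hold all the other coordinates fixed, and cover $[0,1]$ by at most $2\alpha/h$ intervals of length $h/\alpha$. In each of them the good values of $\xi_{k,j}$ form a set whose diameter is at most the last bound. Summing over the intervals proves the following.

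THEOREM 4.1. *Let $a$ be an array with $S=\sum A_k<\infty$, and let $f_0$ be a continuous density. The densities $f_\xi=\frac12(f_0+g_\xi)$ constructed above satisfy (4.3). For every estimate, all $n\ge1$, $k\ge2$, $\delta>0$ and every real $x$,*
$$\Pi\big\{R_n(x;f_\xi)<\delta\min\big(a_k(x)^2,\,2^k/n\big)\big\}\le96(1+10S)\,\delta^{1/2}/w(x).$$

The prior does not depend on $n$, $x$ or the estimate. In particular, $a$ may be the bias array $\beta$ of any $f_0\in\mathcal N_p$, $p>1$, and then $f_\xi\in\mathcal N_p$. Thus, for each $\lambda\ge4$, the smaller of $\lambda/n$ and the squared bias of the F.I.E. at $f_0$ is, in order of magnitude, a lower bound for every estimate at most of the $f_\xi$.

For exponential decrease no clipping is needed, and the exact constant can be found. For analytic densities this constant is known in the local minimax sense (Golubev and Levit (1996)); the aim here is to obtain it at one fixed density. Let
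$$\ell_n=(\log n/2\rho)^{1/q},$$
and let $f_0$ be the stable density with characteristic function $e^{-\rho|t|^q}$. For $m\ge2$ put
$$D_m(y)=\frac1\pi\int_1^m\cos ty\,dt,\qquad\alpha_m=\tfrac12m^{-6}e^{-\rho(m+1)^q},$$
$$P_\xi(x)=\sum_{m\ge2}\alpha_m\sum_{|j|\le m^3}\xi_{m,j}D_m(x-j/m^2).$$
Then $|P_\xi|\le\frac12$, and $P_\xi'$ is bounded uniformly in $\xi$. The Fourier transform of $wD_m(\cdot-y)$ is bounded by $1$ and vanishes unless $\frac12<|t|<m+\frac12$. Hence (4.1) applies, $\Phi_{g_\xi}(t)=o(e^{-\rho|t|^q})$, and $f_\xi\in\mathcal E_{q,\rho}$.

Fix $x$ and $0<\theta<\frac13$. For large $m$ choose $j$ so that $y=j/m^2$ is within $m^{-2}$ of $x$, and hold all coordinates fixed except $s=\xi_{m,j}$. Then $f_\xi$ is affine in $s$, with slope $v=\frac12\alpha_mwD_m(\cdot-y)$. We have
$$\int D_m^2=(m-1)/\pi,\qquad|D_m(z)|\le2/(\pi|z|),$$
and the functions $w^2/f_\xi$ are uniformly bounded and equicontinuous at $x$. So, uniformly in $\xi$ as $m\to\infty$,
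$$v(x)\sim\frac{\alpha_mw(x)m}{2\pi},\qquad I(s)=\int\frac{v^2}{f_\xi}\sim\frac{\alpha_m^2w(x)^2m}{4\pi f_\xi(x)} .$$
Take $n=n_m=\lceil\alpha_m^{-2}\rceil$, so that $\ell_n\sim m$. Let $\tau^2$ be the value of $f_\xi(x)m/\pi n$ at $s=0$. Then $v(x)^2/nI(s)\sim\tau^2$ and $v(x)/\tau\to\infty$.

Choose $B$ with $(1+4\pi^2/B^2)^{-1}>1-\theta$. Divide $[0,1]$ into equal intervals whose length $\Delta$ satisfies $B\tau\le v(x)\Delta\le2B\tau$. On one such interval, project $T_n(x)$ onto the range of $f_\xi(x)$. This does not increase the risk, and makes it at most $4B^2\tau^2$. Give the interval the squared cosine prior, whose density is at most $2/\Delta$ and whose Fisher information is $4\pi^2/\Delta^2$. By the van Trees inequality (Gill and Levit (1995)), the Bayes risk is at least
$$\frac{v(x)^2}{n\sup I+4\pi^2/\Delta^2},$$
which exceeds $(1-\theta)\tau^2$ for large $m$. Consequently the risk exceeds $(1-2\theta)\tau^2$ with prior probability at least $\theta/4B^2$, and hence on a fraction at least $\gamma=\theta/8B^2$ of the interval. It follows that, for all large $m$, the event
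$$R_{n_m}(x;f_\xi)>(1-3\theta)f_\xi(x)\,\ell_{n_m}/\pi n_m\tag{4.6}$$
has conditional probability at least $\gamma$, given all coordinates but $\xi_{m,j}$.

Let $\Gamma$ be the event that (4.6) fails for every $m\ge m_0$. For large $m$, its conditional probability given all coordinates but $\xi_{m,j}$ is at most $1-\gamma$. The conditioning includes every $\xi_{m',j'}$ with $m'<m$, so these conditional probabilities converge to $1_\Gamma$ in $L^2(\Pi)$. Hence $\Pi(\Gamma)=0$. Letting $\theta$ tend to zero along a sequence and applying Fubini's theorem to $\mu\times\Pi$ gives the next result.

THEOREM 4.2. *Let $0<q\le2$ and $\rho>0$. For every estimate and every $\sigma$-finite $\mu$ there is a strictly positive $f\in\mathcal E_{q,\rho}$ such that*
$$\limsup_{n\to\infty}\ nR_n(x;f)/\ell_n\ge f(x)/\pi\qquad\text{for }\mu\text{-almost every }x .$$

**5. Comparison of the mean square errors.** Suppose first that $f\in\mathcal E_{q,\rho}$. By (2.1), $b_\lambda(x)=o(\lambda e^{-\rho\lambda^q})$, which is Theorem 4.1 of Davis. Let $\lambda_n$ be the large root of $\lambda e^{-2\rho\lambda^q}=1/n$. Then $\lambda_n\sim\ell_n$, and by (2.2) the F.I.E. satisfies
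$$nR_n(x;f)/\ell_n\to f(x)/\pi\qquad\text{for every }x .$$
Thus it meets the bound of Theorem 4.2 with equality.

Now let $p>1$ and let $r_n$ be a rate. Write $\kappa_n(x)$ for the integer part of $\log_2(nr_n(x))$. Call an array *admissible* if $A_k=O(2^{k(1-p)})$, and put
$$E(a)=\big\{x:\ \limsup_n\ a_{\kappa_n(x)}(x)^2/r_n(x)=\infty\big\}.$$
If $f\in\mathcal N_p$, its bias array $\beta$ is admissible by Theorem 3.1. By (2.2), the F.I.E. with $\lambda=nr_n(x)$ satisfies, for large $n$,
$$R_n(x;f)\le\pi^{-1}r_n(x)\sup f+\beta_{\kappa_n(x)}(x)^2 .\tag{5.1}$$
Its error is therefore $O(r_n(x))$ outside $E(\beta)$.

Conversely, it will be shown that for any admissible $a$ and any estimate there is an $f\in\mathcal A_p$ with
$$\limsup_n R_n(x;f)/r_n(x)=\infty\qquad\text{for }\mu\text{-almost every }x\in E(a).\tag{5.2}$$
We may replace $\mu$ by an equivalent finite measure. Let
$$Z_k(x)=a_k(x)^2\max\{1/r_n(x):\kappa_n(x)=k\},$$
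the maximum being over a finite set, and zero if that set is empty. On $E(a)$ we have $\limsup Z_k=\infty$. Choose $k_1<k_2<\cdots$ so that
$$\mu\big\{x\in E(a):\max_{k_i\le k<k_{i+1}}Z_k(x)\le i^2\big\}\le2^{-i}.$$
Put $\eta_k=1/i$ for $k_i\le k<k_{i+1}$, and $\eta_k=1$ for $k<k_1$. Then $\eta_k\to0$, and by the Borel–Cantelli lemma
$$\limsup_k\eta_kZ_k(x)=\infty\qquad\text{for }\mu\text{-almost every }x\in E(a).\tag{5.3}$$

Define a new array by
$$\tilde a_k(x)^2=\sum_{i=0}^{k-2}2^{-2pi}\,\eta_{k-i}\,a_{k-i}(x)^2 .$$
An interval of level $k-i$ contains $2^i$ intervals of level $k$. Hence
$$\tilde A_k^2\le C2^{k(2-2p)}\sum_{i=0}^{k-2}2^{-i}\eta_{k-i}=o(2^{k(2-2p)}).$$
Apply Theorem 4.1 to $\tilde a$, with $f_0$ the gamma density of shape $p$, for which $|\Phi_{f_0}(t)|=(1+t^2)^{-p/2}$. By (4.3), $\Phi_{g_\xi}(t)=o(|t|^{-p})$, so every $f_\xi$ belongs to $\mathcal A_p$.

Fix a point $x$ at which (5.3) holds, and an integer $i\ge1$. For infinitely many $n$ we have, with $k=\kappa_n(x)$,
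$$\tilde a_{k+i}(x)^2\ge2^{-2pi}\eta_ka_k(x)^2\ge2^{i-1}r_n(x),\qquad 2^{k+i}/n\ge2^{i-1}r_n(x).$$
For these $n$ and any $B>0$, Theorem 4.1 gives
$$\Pi\{R_n(x;f_\xi)<Br_n(x)\}\le C(B2^{1-i})^{1/2}/w(x),$$
where $C$ does not depend on $i$ or $B$. The probability that $R_n(x;f_\xi)<Br_n(x)$ for all large $n$ obeys the same bound. Since $i$ is arbitrary, this probability is zero. Fubini's theorem now proves (5.2), and (5.1) and (5.2) together give the main result.

THEOREM 5.1. *Let $p>1$, let $r_n(x)$ be positive Borel functions with $nr_n(x)\to\infty$, and let $\mu$ be $\sigma$-finite. The following are equivalent.*

(i) *Some estimate attains the rate $r_n$ on $\mathcal A_p$, $\mu$-a.e.*

(ii) *The F.I.E. with scaling parameter $nr_n(x)$ attains the rate $r_n$ on the larger class $\mathcal N_p$, $\mu$-a.e.*

(iii) *$\mu(E(a))=0$ for every admissible array $a$.*

When $r_n=\lambda_n/n$ does not depend on $x$, the estimate in (ii) is the ordinary F.I.E., and (iii) is a covering condition. Let $N_k$ be the largest $n$ with $2^k\le\lambda_n<2^{k+1}$, or zero if there is none. Then $Z_k$ lies between $\frac12a_k^2N_k2^{-k}$ and $a_k^2N_k2^{-k}$, and (iii) is equivalent to

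(iv) *$\mu(\limsup F_k)=0$ whenever $F_k$ is a union of $Q_k=o(N_k2^{k(1-2p)})$ intervals of level $k$.*

Indeed, given such $F_k$, the array equal to $2^{k(1-p)}Q_k^{-1/2}$ on $F_k$ and to zero elsewhere is admissible, and $E(a)\supset\limsup F_k$. Given an admissible $a$, the set $F_k=\{\eta_kZ_k>1\}$ consists of at most $\eta_kN_k2^{-k}A_k^2$ intervals. By (5.3), $\limsup F_k$ contains $\mu$-almost all of $E(a)$.

For a point mass, (iv) says that $N_k2^{k(1-2p)}$ is bounded, that is, $n=O(\lambda_n^{2p-1})$. This recovers the known rate $n^{-(2p-2)/(2p-1)}$.

For Lebesgue measure, suppose first that $\sum N_k2^{-2pk}<\infty$. Apply (3.3) with $y^2=\delta2^k/N_k$, for each $\delta>0$ and each $k$ with $N_k>0$. The Borel–Cantelli lemma shows that $b_{\lambda_n}(x)^2=o(\lambda_n/n)$ almost everywhere.

If instead the series diverges, there are integers $Q_k=o(N_k2^{k(1-2p)})$ with $\sum Q_k2^{-k}=\infty$. Let $F_k$ consist of $Q_k$ consecutive intervals of level $k$. Lay these blocks end to end from $-1$ until they pass $1$, then from $-2$ until they pass $2$, and so on. Then $\limsup F_k$ is the whole line, and (5.2) applies.

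Finally, if $\lambda_n$ is nondecreasing, then
$$\#\{n:2^k\le\lambda_n<2^{k+1}\}\le N_k\le\#\{n:\lambda_n<2^{k+1}\},$$
so the series converges if and only if $\sum\lambda_n^{-2p}$ does. With (2.2) this proves the following.

THEOREM 5.2. *Let $p>1$, and let $\lambda_n$ be a positive nondecreasing sequence tending to infinity. If $\sum\lambda_n^{-2p}<\infty$, then for every $f\in\mathcal N_p$ the F.I.E. with scaling parameter $\lambda_n$ satisfies*
$$nR_n(x;f)/\lambda_n\to f(x)/\pi\qquad\text{for Lebesgue-almost every }x .$$
*If $\sum\lambda_n^{-2p}=\infty$, then for every estimate there is an $f\in\mathcal A_p$ with*
$$\limsup_n\ nR_n(x;f)/\lambda_n=\infty\qquad\text{for Lebesgue-almost every }x .$$

The choice $\lambda_n=n^{1/2p}$, which is best in order for the integrated error, gives the harmonic series. Hence no estimate attains the integrated rate almost everywhere on $\mathcal A_p$. The choice $\lambda_n=(n\log n\,(\log\log n)^{1+\epsilon})^{1/2p}$ gives an attainable rate exactly when $\epsilon>0$.

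It remains to consider a square integrable kernel of order $m$, as in Theorem 3.3 of Davis, with scaling parameter $\nu\to\infty$. At a point where $f^{(m)}(x)$ exists and $f(x)f^{(m)}(x)\ne0$, the bias has exact order $\nu^{-m}$ and the variance has exact order $\nu/n$. The mean square error is thus at least of order $n^{-2m/(2m+1)}$.

If $p>m+\frac12$, the F.I.E. with $\lambda_n=n^\gamma$, where $1/2p<\gamma<1/(2m+1)$, has an error of smaller order almost everywhere. If $1<p\le m+\frac12$, no estimate attains even the order $n^{-2m/(2m+1)}$ almost everywhere on $\mathcal A_p$. For $m=2$ the threshold $5$ is therefore replaced by $\frac52$, and this cannot be lowered.

EXAMPLES.

(i) A normal density with variance $\sigma^2$ has $q=2$ and $\rho=\sigma^2/2$. The error of the F.I.E. is asymptotic to $f(x)(\log n)^{1/2}/(\pi\sigma n)$. No estimate lowers this constant on a set of positive measure for every density of the same class.

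(ii) A chi-square density with $r$ degrees of freedom has $p=r/2$. The F.I.E. has error $o(n^{-4/5})$ almost everywhere as soon as $r>5$, whereas Davis's comparison required $r>10$.

(iii) The double exponential density belongs to $\mathcal A_2$. On this class the best rate at a prescribed point is $n^{-2/3}$. Almost everywhere, the F.I.E. attains $n^{-3/4}(\log n)^{1/4+\epsilon}$ for every $\epsilon>0$, and no estimate attains $n^{-3/4}(\log n)^{1/4}$.
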